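\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mE}{\mathrm{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\FF}{\mathbb{F}_3}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\begin{center}
{\Large\bf The Secret Key--Private Key Capacity Region\\[4pt] for Four Terminals Is Uncomputable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
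Four terminals observe a discrete memoryless source and may talk without limit over a public channel. They generate a secret key (SK), shared by all four and concealed from an eavesdropper. At the same time, two of them generate a private key (PK), concealed from the eavesdropper and the other two terminals jointly. In the three-terminal version of this problem, Zhang, Lai, Liang and Wang showed that the SK-PK capacity region is given by four information inequalities. We show that with four terminals the region is uncomputable: no algorithm, given the finite alphabets and the rational distribution of the source, approximates it to within any fixed number of bits. Hence it has no single-letter or finite-letter characterization with computable cardinality bounds, although each key alone has a single-letter capacity. Uncomputability extends to every hierarchy of keys in which a group of at least two terminals lies inside a group with at least two more. The proof is a reduction from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. Its main step is a converse, valid for arbitrary interactive discussion, that extracts a system of permutations from a protocol.
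\end{abstract}

\section{Introduction}\label{sec:intro}

Maurer \cite{Maurer93} and Ahlswede and Csisz\'ar \cite{AC93} showed that two terminals can turn correlated observations into a secret key by public discussion. Csisz\'ar and Narayan \cite{CN04} found the capacity for any number of terminals when the eavesdropper hears only the discussion. They also found the capacity of a private key, which must in addition be concealed from a given set of cooperating terminals. Both capacities are values of linear programs in the entropies of the source. For a single key, therefore, adding terminals does not change the nature of the answer.

A network with several clearance levels needs several keys, and these compete for the same source. Ye and Narayan \cite{YN05} formulated the basic case, in which three terminals generate a common secret key (SK) while two of them generate a private key (PK) hidden from the third. They gave an outer bound on the SK-PK capacity region. Zhang, Lai, Liang and Wang \cite{ZLLW14} achieved this bound for every source by random binning and joint decoding, and proposed extending the result beyond three terminals. Capacity regions were later found for cellular models, in which a base station shares a separate key with each of several terminals \cite{ZLLS17}. The general problem with nested groups remained open. It was reasonable to hope for a formula: the discussion is free, there is no silent eavesdropper with side information, and both intercepts of the region are known from \cite{CN04}.

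Our main contribution is to show that one more terminal already makes the problem unsolvable. We add a second terminal that must learn the SK and must not learn the PK. As in \cite{CN04}, the PK is concealed from the excluded terminals jointly. From any Turing machine we construct a finite source and a rate pair. If the machine halts, the pair is achieved with perfect keys and three public messages. If it does not, the pair is far from the capacity region, even under weak secrecy and unlimited interaction. The alphabets depend on the machine, but the number of terminals is always four.

Undecidability is known elsewhere in information theory. Li \cite{Li23} and K\"uhne and Yashfe \cite{KY22} proved it for network coding and for entropic representability, respectively, with a number of variables that grows with the instance. Closer to this paper are the recent uncomputability results for quantum capacity \cite{Quantum26} and Gaussian network capacity \cite{Gauss26}. Like \cite{Quantum26}, we start from the theorem of \cite{BCLV24,BCV25} on finite permutation actions, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}. Those capacity results concern transmission over channels. The challenge here is that four terminals may exchange any messages they like, so the permutations must be enforced by the conflict between the two keys alone. We do this with a bound on the SK rate in terms of two source states that the excluded terminals cannot distinguish, and a rigidity lemma for that bound.

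Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:source} constructs the source. Sections \ref{sec:ach} and \ref{sec:conv} prove achievability and the converse, and Section \ref{sec:concl} concludes. Two lemmas are proved in the appendix.

\section{System Model}\label{sec:model}

Let $(X,Y,Z,W)$ be random variables on finite alphabets. Terminals $\cX,\cY,\cZ,\cW$ observe the respective components $X^n,Y^n,Z^n,W^n$ of $n$ i.i.d.\ copies. Each terminal may also use a finite private random variable. These variables are independent of one another and of the source.

The terminals speak in turn over a noiseless public channel, for a finite number of slots that may depend on $n$. The message $F_t$ in slot $t$ is a function of the sender's observation, its private randomness, and $F_{[1,t-1]}=(F_1,\dots,F_{t-1})$. There is no rate constraint. The eavesdropper sees only the transcript $\bF$ of all messages. The \emph{view} of a terminal consists of its observation, its private randomness and $\bF$. Logarithms are to base $3$ throughout.

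\begin{definition}\label{def:keys}
Random variables $K_S,K_P$ on finite sets $\mathcal K_S,\mathcal K_P$ form an $\epsilon$-(SK, PK) pair if the following hold.
\begin{itemize}
\item $K_S$ can be computed from each of the four views, and $K_P$ from each of the views of $\cX$ and $\cY$, with error probability at most $\epsilon$.
\item $I(K_S;\bF)\le n\epsilon$ and $I(K_P;\text{view of }\cZ,\text{ view of }\cW)\le n\epsilon$.
\item $H(K_S)\ge\log|\mathcal K_S|-n\epsilon$ and $H(K_P)\ge\log|\mathcal K_P|-n\epsilon$.
\end{itemize}
The keys are \emph{perfect} if these conditions hold with $\epsilon=0$.
\end{definition}

\begin{definition}
A nonnegative pair $(R_S,R_P)$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol yields an $\epsilon$-(SK, PK) pair with $H(K_S)\ge n(R_S-\epsilon)$ and $H(K_P)\ge n(R_P-\epsilon)$. The SK-PK capacity region $\cR$ is the set of achievable pairs.
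\end{definition}

Removing terminal $\cW$ gives the model of \cite{YN05,ZLLW14}. When a source is the input or output of an algorithm, it is given by its alphabets and a table of rational probabilities.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

For comparison, we first recall the answer for three terminals.

\begin{theorem}[\cite{YN05,ZLLW14}]\label{th:three}
Without terminal $\cW$, the SK-PK capacity region consists of the nonnegative pairs satisfying
\begin{gather*}
R_S\le I(Z;XY),\qquad R_P\le I(X;Y|Z),\\
R_S+R_P\le\min\{I(X;YZ),I(Y;XZ)\},\\
2R_S+R_P\le H(X)+H(Y)+H(Z)-H(XYZ).
\end{gather*}
\end{theorem}

We next state the undecidability theorem that we use. A \emph{finite action} of a set $\Gamma$ of generators assigns to each generator a permutation of one nonempty finite set $\Omega$. Every word in the free group on $\Gamma$ then acts on $\Omega$, with $(ww')\omega=w(w'\omega)$. Given words $w_1,\dots,w_q$ and a function $D:\{0,1\}^q\to\{0,1\}$, a point $\omega$ \emph{passes} if
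\[
D\big(\mathbf 1\{w_1\omega=\omega\},\dots,\mathbf 1\{w_q\omega=\omega\}\big)=1 .
\]

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV24}, \cite[Theorem 2.31]{BCV25}}]\label{th:test}
From a Turing machine $M$ one can compute a finite set $\Gamma$, words $w_1,\dots,w_q$, a function $D$ and a rational $\gamma>0$ with the following properties. If $M$ halts, there is a finite action in which every point passes. If $M$ does not halt, then in every finite action at least a fraction $\gamma$ of the points fail.
\end{theorem}

In \cite{BCLV24}, a test is a random choice among finitely many Boolean conditions of this kind. The form above follows by taking the conjunction of those that have positive probability. See also \cite[Proposition 2]{Quantum26}.

\subsection{Main Theorem}

\begin{theorem}\label{th:main}
From a Turing machine $M$ and a positive integer $\Delta$ one can compute a source $(X,Y,Z,W)$, uniform on its finite support, and positive integers $r_S,r_P,\lambda$, where $r_S$ is the SK capacity of the source, such that the following hold.
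\begin{enumerate}
\item[(a)] If $M$ halts, then $(r_S,r_P)\in\cR$. This pair is attained at a finite block length with perfect keys, three public messages and no private randomness.
\item[(b)] If $M$ does not halt, then every $(R_S,R_P)\in\cR$ satisfies
\[
R_S+\lambda R_P\le (r_S-\Delta)+\lambda(r_P-\Delta).
\]
\end{enumerate}
\end{theorem}

Part (a) gives perfect keys, while part (b) assumes only weak secrecy. The theorem therefore also holds under strong secrecy, and with or without private randomness.

\begin{corollary}\label{cor:approx}
Fix any $\delta>0$. No algorithm, given an arbitrary four-terminal source, outputs a rational polygon within Hausdorff distance $\delta$ of $\cR$. No algorithm computes to within $\delta$ the largest PK rate that is achievable together with the SK capacity.
\end{corollary}

\begin{proof}
Take $\Delta>2\delta$. In the maximum norm, the distance from $(r_S,r_P)$ to $\cR$ is zero in case (a) and at least $\Delta$ in case (b). The largest PK rate at $R_S=r_S$ is at least $r_P$ in case (a) and at most $r_P-\Delta$ in case (b). Either algorithm would decide whether $M$ halts.
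\end{proof}

By a \emph{finite-letter characterization} we mean an algorithm that, given the source, outputs an integer $\ell$, finite alphabets for finitely many auxiliary random variables, and finitely many non-strict inequalities. The inequalities have rational coefficients and are linear in $R_S$, $R_P$ and the joint entropies of the auxiliaries and the components of $\ell$ source letters. A pair is to lie in $\cR$ exactly when some conditional distribution of the auxiliaries, given these letters, satisfies all the inequalities. This form covers Markov conditions and time sharing.

\begin{corollary}\label{cor:letter}
No algorithm, given a four-terminal source and a rational pair, halts exactly when the pair is not achievable. In particular, $\cR$ has no finite-letter characterization.
\end{corollary}

\begin{proof}
Applied to $(r_S,r_P)$, such an algorithm would halt exactly when $M$ does not, which is impossible. Now suppose that there is a finite-letter characterization. For a given pair, the largest violation among the inequalities is a computable continuous function on a compact product of simplices. The pair is outside $\cR$ exactly when the minimum of this function is positive. A search over finer and finer grids halts exactly in that case.
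\end{proof}

Finally, consider any finite set of terminals and a chain of distinct nested groups. Each group generates a key concealed from $\bF$ and the pooled views of all terminals outside the group, in the sense of Definition \ref{def:keys}.

\begin{corollary}\label{cor:hier}
Fix a chain containing groups $\mathcal B\subset\mathcal B'$ with $|\mathcal B|\ge2$ and $|\mathcal B'\setminus\mathcal B|\ge2$. No algorithm, given an arbitrary source, approximates the capacity region of this chain to within a fixed Hausdorff distance. This applies to every chain of three or more groups whose smallest group has at least two terminals.
\end{corollary}

\begin{proof}
Give $X$ to one terminal of $\mathcal B$ and $Y$ to the others. Give $Z$ to one terminal of $\mathcal B'\setminus\mathcal B$ and $W$ to the others. The remaining terminals observe constants. In case (a), the rates $r_S$ for $\mathcal B'$, $r_P$ for $\mathcal B$ and zero for the other groups are achievable. Conversely, merge the terminals that were given the same observation, and let $\cX$ simulate those outside $\mathcal B'$. This turns any protocol into a four-terminal protocol, so (b) applies to the rates of $\mathcal B'$ and $\mathcal B$. Conclude as in Corollary \ref{cor:approx}.
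\end{proof}

The idea behind Theorem \ref{th:main} is as follows. Terminal $\cZ$ holds a large table, from which the SK must come. Terminals $\cX$ and $\cY$ share a short state $A$, from which the PK must come. Each of them also sees part of the table, and the state determines which part. Terminal $\cW$ sees none of the table. Thus $\cX$ and $\cY$ must tell $\cW$ about the table while hiding which entries they saw. We arrange the parts so that this can be done efficiently when certain lists of state symbols are rearrangements of one another, up to known offsets, and cannot be done efficiently far from this situation. The rearrangements encode a finite action.

\section{Construction of the Source}\label{sec:source}

\subsection{Matching Systems}

We first put Theorem \ref{th:test} in linear form. Write a vector $a\in\FF^k$ in blocks as $a=(u,v_1,\dots,v_{m_0})$, where $u\in\FF^b$ is called the \emph{free part}. Consider linear maps
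\[
P_c,\,Q_c:\FF^k\to\FF^{n_c},\qquad c=1,\dots,m,
\]
where $m\ge m_0$, and put $L=\sum_c n_c$. Applied letter by letter, $P_c$ and $Q_c$ map $(\FF^k)^n$ to $\FF^{nn_c}$. Let $\pi_c$ denote a permutation of these $nn_c$ coordinates.

\begin{definition}\label{def:system}
The pairs $(P_c,Q_c)$ form a \emph{matching system} if the following hold.
\begin{enumerate}
\item[(i)] For $c\le m_0$, $P_ca$ is a list of distinct coordinates of $u$, and $Q_ca=v_c$.
\item[(ii)] For $c>m_0$, every $n$ and all $\pi_1,\dots,\pi_{m_0}$, the map $P_c$ sends the subspace
$\{a\in(\FF^k)^n: Q_ja=\pi_jP_ja\text{ for }j\le m_0\}$ onto $\FF^{nn_c}$.
\end{enumerate}
For $\pi=(\pi_1,\dots,\pi_m)$, the corresponding \emph{code} of length $n$ is
\[
\cC(\pi)=\{a\in(\FF^k)^n:\ Q_ca=\pi_cP_ca\text{ for }c=1,\dots,m\}.
\]
\end{definition}

By (i), a codeword is determined by its free part. Hence $\dim\cC(\pi)\le bn$.

\begin{lemma}\label{le:system}
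From a Turing machine $M$ one can compute a matching system and a rational $\beta>0$ with the following properties. If $M$ halts, some code of some length $n$ has dimension $bn$. If $M$ does not halt, every code of every length $n$ has dimension at most $(b-\beta)n$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:system}.
\end{proof}

\subsection{The Source}

Fix the system and the number $\beta$ given by Lemma \ref{le:system}.

\underline{Parameters}: For $\theta>0$ define
\begin{equation}\label{eq:eps}
\epsilon_0=\theta+6mL\sqrt\theta,\qquad
\epsilon_c=\epsilon_{c-1}+30L(\epsilon_{c-1}+4L\theta)^{1/8}\quad(1\le c\le m).
\end{equation}
Since $\epsilon_m\to0$ as $\theta\to0$, we can compute a $\theta$ such that $1/\theta$ is a positive integer and $\epsilon_m<\beta$. Define the positive integers
\begin{equation}\label{eq:par}
\lambda=\frac{k+1}{\theta},\qquad T=(\lambda+1)k+1,\qquad t_c=T\theta^{\,c-1-m},\qquad N=\sum_{c=1}^m t_cn_c .
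\end{equation}
Define $g:\FF\to\{0,2,3\}$ by
\[
g(0)=2,\qquad g(1)=3,\qquad g(2)=0 .
\]
On a vector, $g$ denotes the sum of its values on the coordinates.

\underline{Observations}: Let $A\in\FF^k$, $Z\in\FF^{18N}$ and $W\in\FF^{18N}$ be independent and uniform. Arrange $Z$ in $2N$ arrays, each with rows $\alpha\in\FF$ and columns $j\in\{1,2,3\}$. For each $c$ and each $i\le n_c$, there are $t_c$ \emph{$P$-arrays} with label $(P_cA)_i$ and $t_c$ \emph{$Q$-arrays} with label $(Q_cA)_i$. The labels are functions of $A$ and are not part of $Z$. In an array with label $x$:
\begin{itemize}
\item $\cX$ sees all entries except those in row $x$;
\item if it is a $P$-array, $\cY$ sees entry $(\alpha,j)$ exactly when $j>g(x-\alpha)$;
\item if it is a $Q$-array, $\cY$ sees entry $(\alpha,j)$ exactly when $j\le g(x-\alpha)$.
\end{itemize}
Let $\sI(A)$ and $\sJ(A)$ be the sets of positions seen by $\cX$ and $\cY$. The source consists of $Z$, $W$ and
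\[
X=(A,W,Z_{\sI(A)}),\qquad Y=(A,W,Z_{\sJ(A)}).
\]
It is an injective function of $(A,Z,W)$, so it is uniform on its support.

We write $\bA=A^n$ and extend $\sI,\sJ$ to sequences. For $a,a'\in(\FF^k)^n$, let $\kappa(a,a')$ be the number of positions of $Z^n$ outside $\sI(a)\cup\sJ(a')$. An array with label $x$ under $a$ and $x'$ under $a'$ contributes $g(x'-x)$ if it is a $P$-array, and $3-g(x'-x)$ if it is a $Q$-array. Therefore
\begin{equation}\label{eq:kappa}
\kappa(a,a')=3Nn+\sum_{c=1}^m t_c\,h_c(a'-a),\qquad\text{where } h_c(a):=g(P_ca)-g(Q_ca).
\end{equation}

\underline{SK Capacity}: Since $\kappa(a,a)=3Nn$, the cut-set bound \cite{CN04} gives $R_S\le I(Z;XYW)=15N$. To attain it, let $\cX$ publish $A$ and let $\cZ$ publish the $3N$ entries that neither $\cX$ nor $\cY$ sees. Then $\cX$ and $\cY$ send the other $15N$ entries, using $W$ as a one-time pad. These entries form a perfect SK.

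\underline{Amplifying the Gap}: Section \ref{sec:ach} achieves the pair $(15N,b)$ if $M$ halts. Section \ref{sec:conv} shows that if $M$ does not halt, then every achievable pair satisfies
\begin{equation}\label{eq:goal}
R_S+\lambda R_P\le 15N+\lambda b-1 .
\end{equation}
Now group $r=(1+\lambda)\Delta$ independent letters of this source into one letter, which multiplies all rates by $r$. Theorem \ref{th:main} follows with $r_S=15Nr$ and $r_P=br$.

\section{Achievability Proof}\label{sec:ach}

\subsection{Technical Proof}

Suppose that $M$ halts. Fix $n$ and $\pi$ with $\dim\cC(\pi)=bn$.

\underline{Codebook Generation}: The permutation $\pi_c$ matches the coordinates of $P_c\bA$ with those of $Q_c\bA$. Each coordinate labels $t_c$ arrays, so we obtain a fixed pairing of the $Nn$ $P$-arrays with the $Nn$ $Q$-arrays. This pairing is known to everyone. Define the syndrome
\[
S=(Q_c\bA-\pi_cP_c\bA)_{c=1}^m .
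\]
In a pair $(Z^P,Z^Q)$ the labels are $x$ and $x+e$, where $e$ is a coordinate of $S$. The \emph{sum array} of the pair is
\[
Z^+(\alpha,j)=Z^P(\alpha,j)+Z^Q(\alpha+e,j).
\]

\underline{Transmission and Decoding}: There are three messages.
\begin{enumerate}
\item For each pair and each column $j$, terminal $\cZ$ publishes $\sum_\alpha\big(Z^P(\alpha,j)+Z^Q(\alpha,j)\big)$. Whatever the value of $e$, this is the sum of column $j$ of $Z^+$.

\item Terminal $\cX$ misses only row $x$ of $Z^P$ and row $x+e$ of $Z^Q$. It thus knows $Z^+$ outside row $x$, and recovers that row from the column sums. It publishes $S$, and sends all the sum arrays using the first $9Nn$ symbols of $W^n$ as a one-time pad.

\item Terminal $\cY$ sees $Z^P(\alpha,j)$ if $j>g(x-\alpha)$, and sees $Z^Q(\alpha+e,j)$ if $j\le g(x-\alpha)$. It therefore knows one summand of each entry of $Z^+$, and recovers both arrays. It sends all the $P$-arrays using the other $9Nn$ symbols of $W^n$ as a one-time pad.
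\end{enumerate}
Terminals $\cX$ and $\cW$ now compute the $Q$-arrays from the $P$-arrays, the sum arrays and $S$. Hence all four terminals know $Z^n$.

\underline{Key Generation}: The SK consists of all entries of $Z^n$ except row $0$ of each $P$-array. The PK is the free part of $\bA$. They are uniform, with $15Nn$ and $bn$ symbols respectively, and are recovered without error.

\underline{Analysis of Secrecy}: The map from $Z^n$ to the pair formed by $K_S$ and the column sums is a bijection. So $K_S$ is independent of the column sums. The syndrome is independent of $Z^n$, and the two ciphertexts are jointly uniform and independent of $(\bA,Z^n)$. Thus $I(K_S;\bF)=0$.

Given $S$, the state $\bA$ is uniform on a coset of $\cC(\pi)$. Taking the free part is injective on this coset, which has $3^{bn}$ elements. So $K_P$ is uniform given $S$. The transcript is a function of $(S,Z^n,W^n)$, and $(Z^n,W^n)$ is independent of $\bA$. Hence
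\[
I(K_P;\bF,Z^n,W^n)=I(K_P;S)=0 .
\]
This proves part (a) of Theorem \ref{th:main}.

\subsection{Intuitive Justification of Secrecy}

Terminals $\cZ$ and $\cW$ together know the table and the pad. If $\cX$ reported the entries it happens to see, they could compare the report with the table and infer the labels. In the scheme, $\cX$ and $\cY$ send only arrays that they have completed, and a completed array does not show which of its entries were missing. For $\cX$ to complete the two arrays of a pair separately, $\cZ$ would have to publish six symbols. Aligning the missing rows reduces this to three. The price is the offset $e$, so the permutations should be chosen to make the offsets reveal as little as possible about $\bA$.

\section{Converse Proof}\label{sec:conv}

\subsection{Technical Proof}

Fix an arbitrary protocol of block length $n$, and put
\[
G=(Z^n,W^n,\bF).
\]

\underline{Reduction to Information Quantities}: The event $\{\bF=f\}$ is an intersection of four events, each involving only one terminal's observation and private randomness. Hence, given the source and $\bF$, the four private random variables are independent, and the law of each depends only on $\bF$ and its owner's observation. Two facts follow. Given $\bF$, the mutual information between the views of $\cZ$ and $\cW$ equals $I(Z^n;W^n|\bF)$. Given $(\bA,G)$, which determines the source and $\bF$, the views of $\cX$ and $\cY$ are independent.

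For any random variables $K,O_1,O_2$, we have $H(K)\le I(O_1;O_2)+H(K|O_1)+H(K|O_2)$. Applying this conditionally, with Fano's inequality, gives for an $\epsilon$-(SK, PK) pair
\begin{align*}
H(K_S|\bF)&\le I(Z^n;W^n|\bF)+2+2\epsilon\log|\mathcal K_S|,\\
H(K_P|G)&\le H(\bA|G)+H(K_P|\bA,G)\le H(\bA|G)+2+2\epsilon\log|\mathcal K_P| .
\end{align*}
By the secrecy and uniformity conditions, every achievable pair therefore satisfies
\begin{equation}\label{eq:rates}
nR_S\le I(Z^n;W^n|\bF)+o(n),\qquad nR_P\le H(\bA|G)+o(n)
\end{equation}
along some sequence of protocols.

\underline{A Coupling Bound on the SK}: Call $\bA'$ a \emph{$G$-copy} of $\bA$ if it is jointly distributed with $(\bA,G)$ and $(\bA',G)$ has the same law as $(\bA,G)$. Given $G$, the dependence between $\bA$ and $\bA'$ is arbitrary. The next lemma combines the cut-and-paste property of protocols, familiar from communication complexity, with a change of measure. Converses for key agreement based on a change of measure appear in \cite{TW15}.

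\begin{lemma}\label{le:coupling}
For every protocol and every $G$-copy $\bA'$,
\[
I(Z^n;W^n|\bF)\le(15N+k)n-\sum_{c=1}^m t_c\,\mE\,h_c(\bA'-\bA).
\]
\end{lemma}

\begin{proof}
Let $p_{\cX}(f|\cdot)$ be the product, over the slots $t$ of $\cX$, of the probability that it sends $f_t$ given its observation and $f_{[1,t-1]}$. Define $p_{\cY},p_{\cZ},p_{\cW}$ likewise, choosing conditional distributions arbitrarily on histories of probability zero. The law of $(\bA,Z^n,W^n,\bF)$ is
\[
p(a,z,w,f)=3^{-kn-36Nn}\,p_{\cX}(f|a,w,z_{\sI(a)})\,p_{\cY}(f|a,w,z_{\sJ(a)})\,p_{\cZ}(f|z)\,p_{\cW}(f|w).
\]
Let $q(f)$ be the product of $\Pr\{F_t=f_t|F_{[1,t-1]}=f_{[1,t-1]}\}$ over the slots of $\cZ$. By the chain rule,
\begin{equation}\label{eq:zcost}
\mE\log\frac{p_{\cZ}(\bF|Z^n)}{q(\bF)}=\sum_{t:\ \cZ\text{ speaks}}I(F_t;Z^n|F_{[1,t-1]})\le I(Z^n;\bF).
\end{equation}

Consider the following auxiliary experiment. Draw $a,a',w$ independently and uniformly, and draw uniform entries $\bar z$ on the positions $\sI(a)\cup\sJ(a')$. Run the protocol with state $a$ at $\cX$ and state $a'$ at $\cY$, generating the messages of $\cZ$ from the factors of $q$. The outcome has the probability distribution
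\[
\tilde p(a,a',\bar z,w,f)=3^{-2kn-36Nn+\kappa(a,a')}\,p_{\cX}(f|a,w,\bar z_{\sI(a)})\,p_{\cY}(f|a',w,\bar z_{\sJ(a')})\,q(f)\,p_{\cW}(f|w).
\]
Evaluate $\tilde p$ at the random point $\Xi=(\bA,\bA',Z^n_{\sI(\bA)\cup\sJ(\bA')},W^n,\bF)$ of the real experiment. Since $(\bA',G)$ and $(\bA,G)$ have the same law, the factor $p_{\cY}$ in $\tilde p(\Xi)$ has the same distribution as the factor $p_{\cY}$ in $p(\bA,G)$. In particular, all factors are positive almost surely, and
\[
\mE[-\log\tilde p(\Xi)]=H(\bA,G)+kn-\mE\,\kappa(\bA,\bA')+\mE\log\frac{p_{\cZ}(\bF|Z^n)}{q(\bF)} .
\]
By Gibbs' inequality, the left side is at least $H(\Xi)\ge H(\bA,W^n,\bF)$. With \eqref{eq:zcost}, this gives
\begin{align*}
\mE\,\kappa(\bA,\bA')-kn&\le H(Z^n|\bA,W^n,\bF)+I(Z^n;\bF)\\
&\le H(Z^n|W^n,\bF)+I(Z^n;\bF)\;=\;18Nn-I(Z^n;W^n|\bF).
\end{align*}
Substituting \eqref{eq:kappa} completes the proof.
\end{proof}

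\underline{Extracting the Permutations}: Let $\wt$ denote Hamming weight. For a random vector $B\in\FF^d$,
\begin{equation}\label{eq:sparse}
H(B)\le2\sqrt{d\;\mE\wt(B)} .
\end{equation}
Indeed, the binary entropy of $x$ is at most $2\sqrt x$ bits. A coordinate that is nonzero with probability $x$ thus has entropy at most $(2\sqrt x+x)\log2\le2\sqrt x$, and \eqref{eq:sparse} follows by the Cauchy--Schwarz inequality.

The function $g$ was chosen for the following rigidity property.

\begin{lemma}\label{le:rigid}
Let $B,C$ be jointly distributed random vectors in $\FF^d$, and let $\epsilon\ge0$. Suppose that $H(B)\ge(1-\epsilon)d$, and that
\[
\mE\big[g(B'-B)-g(C'-C)\big]\le\epsilon d
\]
for every coupling of $(B,C)$ with a pair $(B',C')$ of the same law. Then some permutation $\pi$ of the coordinates satisfies $H(C-\pi B)\le30\,\epsilon^{1/8}d$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:rigid}.
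\end{proof}

Lemma \ref{le:coupling} controls only one weighted sum of the functions $h_c$. The next lemma separates them, using the rapid decrease of the weights.

\begin{lemma}\label{le:extract}
Suppose that $H(\bA|G)\ge(b-\theta)n$, and that $\sum_ct_c\,\mE\,h_c(\bA'-\bA)\le Tn$ for every $G$-copy $\bA'$. Then some code of length $n$ has dimension at least $(b-\epsilon_m)n$.
\end{lemma}

\begin{proof}
Write $\bA=(U,V_1,\dots,V_{m_0})$, where $U\in\FF^{bn}$ is the free part. By \eqref{eq:par}, the second hypothesis says that $\sum_c\theta^{c-1}\mE\,h_c(\bA'-\bA)\le\theta^mn$. Also $|h_j|\le3nn_j$. Hence, for any $G$-copy,
\begin{equation}\label{eq:peel}
h_j(\bA'-\bA)=0\ \text{ a.s.\ for all }j<c\quad\Longrightarrow\quad \mE\,h_c(\bA'-\bA)\le(1+3L)\theta n\le4L\theta n .
\end{equation}
If a random variable $G'$ determines $G$, then every $G'$-copy is a $G$-copy.

\emph{Step 1: the free part is nearly uniform.} Fix $c\le m_0$ and put $G'=(G,U,V_1,\dots,V_{c-1})$. Let $\bA'$ be the $G'$-copy that is conditionally independent of $\bA$ given $G'$. Then $U'=U$ and $V'_j=V_j$ for $j<c$. By Definition \ref{def:system}(i), \eqref{eq:peel} applies and $P_c(\bA'-\bA)=0$. Each coordinate of $V_c'-V_c$ takes the values $1$ and $2$ with equal probability, so
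\[
\mE\,h_c(\bA'-\bA)=2nn_c-\mE\,g(V_c'-V_c)=\tfrac12\,\mE\wt(V'_c-V_c).
\]
Thus $\mE\wt(V_c'-V_c)\le8L\theta n$. By \eqref{eq:sparse},
\[
H(V_c|G')=H(V_c|G',V_c')\le H(V_c'-V_c)\le6L\sqrt\theta\,n .
\]
Summing over $c\le m_0$ and using the chain rule gives $H(U|G)\ge(b-\epsilon_0)n$.

\emph{Step 2: the permutations.} Put $G_0=G$. We construct $G_c=(G_{c-1},S_c)$ for $c=1,\dots,m$, where $S_c=Q_c\bA-\pi_cP_c\bA$ and the permutation $\pi_c$ is a function of $G_{c-1}$, so that
\begin{equation}\label{eq:ind}
H(U|G_c)\ge(b-\epsilon_c)n .
\end{equation}
Step 1 gives \eqref{eq:ind} for $c=0$. Suppose that $G_{c-1}$ has been constructed, and condition on $G_{c-1}=y$. Then $P_c\bA$ is the image of $U$ under a surjective affine map from $\FF^{bn}$ to $\FF^{nn_c}$. For $c\le m_0$, this is Definition \ref{def:system}(i). For $c>m_0$, it follows from (ii), because $y$ fixes $\pi_j$ and $S_j$ for all $j\le m_0$. Therefore
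\[
\delta_1(y):=nn_c-H(P_c\bA|G_{c-1}=y)\le bn-H(U|G_{c-1}=y),
\]
and $\mE\,\delta_1\le\epsilon_{c-1}n$.

Let $\delta_2(y)$ be the maximum of $\mE\,h_c(\bA'-\bA)$ over all couplings of the conditional law of $\bA$ with itself. The identity coupling shows that $\delta_2(y)\ge0$. The maximizing couplings, one for each $y$, define a $G_{c-1}$-copy $\bA'$. This copy has the same syndromes $S_1,\dots,S_{c-1}$ as $\bA$. So for $j<c$ the vector $Q_j(\bA'-\bA)$ is a rearrangement of $P_j(\bA'-\bA)$, and $h_j(\bA'-\bA)=0$. By \eqref{eq:peel}, $\mE\,\delta_2\le4L\theta n$.

Given $y$, every self-coupling of $(P_c\bA,Q_c\bA)$ extends to a self-coupling of $\bA$. Lemma \ref{le:rigid} therefore applies to this pair with $\epsilon=(\delta_1(y)+\delta_2(y))/(nn_c)$, and supplies $\pi_c$. Averaging over $y$ with Jensen's inequality gives
\[
H(S_c|G_{c-1})\le30L(\epsilon_{c-1}+4L\theta)^{1/8}\,n .
\]
Since $H(U|G_c)\ge H(U|G_{c-1})-H(S_c|G_{c-1})$, \eqref{eq:ind} follows from \eqref{eq:eps}.

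\emph{Step 3: the code.} Choose a value $y$ with $H(U|G_m=y)\ge(b-\epsilon_m)n$. It fixes all the permutations and syndromes, so given $y$ the state $\bA$ lies in one coset of one code $\cC(\pi)$. Hence $\dim\cC(\pi)\ge H(\bA|G_m=y)\ge(b-\epsilon_m)n$.
\end{proof}

\underline{Completing the Converse}: Suppose that $M$ does not halt. Since $\epsilon_m<\beta$, Lemma \ref{le:system} rules out the conclusion of Lemma \ref{le:extract}. So every protocol violates one of the two hypotheses.

If $H(\bA|G)<(b-\theta)n$, apply Lemma \ref{le:coupling} with $\bA'=\bA$. As $\lambda\theta=k+1$,
\[
I(Z^n;W^n|\bF)+\lambda H(\bA|G)\le\big(15N+k+\lambda(b-\theta)\big)n=(15N+\lambda b-1)n .
\]
Otherwise, some $G$-copy has $\sum_ct_c\,\mE\,h_c(\bA'-\bA)>Tn$. Apply Lemma \ref{le:coupling} with this copy. As $H(\bA|G)\le kn$,
\[
I(Z^n;W^n|\bF)+\lambda H(\bA|G)\le(15N+k-T+\lambda k)n=(15N-1)n .
\]
Together with \eqref{eq:rates}, these bounds give \eqref{eq:goal}. This completes the proof of Theorem \ref{th:main}.

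\subsection{Intuitive Justification of the Converse}

Suppose that the excluded terminals cannot tell state $a$ from state $a'$. Then the transcript could also have been produced by $\cX$ in state $a$ and $\cY$ in state $a'$. This mismatched pair knows nothing about $\kappa(a,a')$ entries of the table. Information about those entries must either be published by $\cZ$ or remain unknown to $\cW$, and in both cases it is lost to the SK. A large PK thus needs many indistinguishable states, while a large SK needs $\kappa$ to be small between them. Lemma \ref{le:extract} says that these demands can be met together only if a large code $\cC(\pi)$ exists.

\section{Conclusion}\label{sec:concl}

The SK-PK capacity region is an explicit polygon for three terminals \cite{YN05,ZLLW14}. We have shown that it is uncomputable for four terminals, when the PK is shared by two and concealed from the other two jointly. Consequently, the single-key theory of \cite{CN04} has no computable extension to general hierarchies of keys. Exact results for such hierarchies must restrict the source or the groups.

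Two questions remain. Our alphabets grow with the Turing machine, so the theorem does not exhibit a single source whose region is uncomputable. Our converse also uses the pooled views of $\cZ$ and $\cW$, and does not cover a PK that is only concealed from each of them separately.

\appendix
\vspace{8mm}
\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{le:system}}\label{app:system}

Take $\Gamma,w_1,\dots,w_q,D,\gamma$ from Theorem \ref{th:test}.

\underline{Removing Negations}: Add generators $s_0,s_1,\dots,s_q$. Call an action of the enlarged set \emph{standard} if $\Omega=\{1,\dots,n\}\times\FF$ and $s_0(x,\alpha)=(x,\alpha+1)$. Write $D$ in disjunctive normal form, and replace each literal $w_i\omega\ne\omega$ by
\begin{equation}\label{eq:color}
\bigvee_{\substack{\alpha,\alpha'\in\{0,1,2\}\\ \alpha\ne\alpha'}}\big(s_i\omega=s_0^{\alpha}\omega\ \text{ and }\ s_iw_i\omega=s_0^{\alpha'}w_i\omega\big).
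\end{equation}
In a standard action, \eqref{eq:color} implies $w_i\omega\neq\omega$. Each equation in \eqref{eq:color} says that a certain word fixes $\omega$. The new formula has no negations, so it can be written as a conjunction of \emph{clauses}. A clause is a list of words, and it holds at $\omega$ if at least one of them fixes $\omega$. To avoid empty lists, append $s_0$ to each clause and add the clause $(1,s_0)$, where $1$ is the empty word. This changes nothing in a standard action.

A point of a standard action that satisfies all clauses passes the original test. So if $M$ does not halt, at least $3\gamma n$ points of every standard action violate some clause.

If $M$ halts, take an action of $\Gamma$ on $\{1,\dots,n\}$ in which every point passes, and let it act on the first coordinate of $\Omega$. Cycles are $3$-colorable, so there are maps $\chi_i:\{1,\dots,n\}\to\FF$ with $\chi_i(w_ix)\ne\chi_i(x)$ whenever $w_ix\ne x$. Set $s_i(x,\alpha)=(x,\alpha+\chi_i(x))$ for $i\ge1$. Then \eqref{eq:color} holds whenever $w_i\omega\ne\omega$, and this standard action satisfies all clauses at all points.

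\underline{The System}: Let $\cT$ be the set of prefixes, including $1$, of the reduced words in the clauses. A \emph{register} is a block of three coordinates indexed by $\FF$. Over $n$ letters, a register is a function $\Omega\to\FF$.

Put two registers $\xi,\eta$ in the free part. Introduce the following blocks $v_c$, each with its pair $(P_ca,Q_ca)$:
\begin{itemize}
\item a register $\xi_w$ for each $w\in\cT\setminus\{1\}$, with the pair $(\xi,\xi_w)$;
\item a register $\eta_s$ for each generator $s\ne s_0$, with the pair $(\eta,\eta_s)$;
\item registers $\xi_{C,2},\dots,\xi_{C,l}$ for each clause $C$ of length $l$, with the pairs $(\xi,\xi_{C,j})$.
\end{itemize}
We also write $\xi_1=\xi$ and $\eta_{s_0}=\eta\circ s_0$, which are linear functions of a single letter. Define \emph{comparisons} $(\phi,\psi)$ of two kinds:
\begin{gather}
\phi=\eta+\xi_w,\qquad \psi=\eta_s+\xi_{ws},\label{eq:cmp1}\\
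\phi=(\eta+\xi_{w^{(1)}},\dots,\eta+\xi_{w^{(l)}}),\qquad
\psi=(\eta+\xi,\ \eta+\xi_{C,2},\dots,\eta+\xi_{C,l}).\label{eq:cmp2}
\end{gather}
There is one comparison \eqref{eq:cmp1} for each word $w$ and generator $s$ with $w,ws\in\cT$, the product being taken in the free group. There is one comparison \eqref{eq:cmp2} for each clause $C=(w^{(1)},\dots,w^{(l)})$.

For each comparison, add a new vector $\nu$ to the free part and a new block $\nu'$, both of the same length as $\phi$, with the pair $(\nu,\nu')$. The pairs introduced so far are those with $c\le m_0$. The remaining pairs are
\[
(\nu+\phi,\ \nu'+\psi),
\]
one for each comparison. Condition (i) of Definition \ref{def:system} is clear. On the subspace in condition (ii), the free part is unconstrained and $\phi$ depends only on $\xi$ and $\eta$. So $\nu+\phi$ takes every value, and (ii) holds.

\underline{If $M$ Halts}: Take a standard action that satisfies all clauses everywhere. Choose the permutations so that $\xi_w=\xi\circ w$ and $\eta_s=\eta\circ s$. Then $\psi=\phi\circ s$ in \eqref{eq:cmp1}.

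For a clause $C$, add the permutation matrices of its $l$ words and subtract the identity. The result has nonnegative integer entries, with all row and column sums equal to $l-1$. By K\"onig's theorem it is the sum of the matrices of $l-1$ permutations $\rho_2,\dots,\rho_l$. Choose $\xi_{C,j}=\xi\circ\rho_j$. For each $\omega$, the list $(\omega,\rho_2\omega,\dots,\rho_l\omega)$ is a rearrangement of $(w^{(1)}\omega,\dots,w^{(l)}\omega)$.

Thus, in every comparison, $\psi$ is obtained from $\phi$ by a permutation that does not depend on $\xi$ or $\eta$. Use this permutation for both $(\nu,\nu')$ and $(\nu+\phi,\nu'+\psi)$. Every free part then extends to a codeword, so the code has dimension $bn$.

\underline{If $M$ Does Not Halt}: Let $\cC(\pi)$ have length $n$ and dimension $bn-r$. The pairs with $c\le m_0$ express all coordinates in terms of the free part. In particular, $\xi_w=\xi\circ\sigma_w$ and $\eta_s=\eta\circ\tau_s$ for permutations $\sigma_w,\tau_s$ of $\Omega$. Here $\sigma_1$ is the identity, and the $\tau_s$ define a standard action. Write $\tau_w$ for the action of a word $w$.

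After this substitution, the pairs with $c>m_0$ give a system of linear equations of rank $r$ in the free part. Each equation involves at most six coordinates. Each coordinate of $\xi$ or $\eta$ occurs once in every register of every $\phi$ and $\psi$, and each coordinate of a vector $\nu$ occurs twice in all. So every coordinate occurs in at most $L$ equations. Let $n_0$ be the number of equations that are not identically zero. A greedy choice finds at least $n_0/(6L)$ of them with disjoint supports, and these are independent. Hence $n_0\le6Lr$.

In an equation that is identically zero, the terms in $\nu$, in $\xi$ and in $\eta$ cancel separately. The entry of $\psi$ in that equation is then the same linear form as some entry of $\phi$. For the entry at $\omega$ in \eqref{eq:cmp1}, this means that
\[
\eta(\tau_s\omega)+\xi(\sigma_{ws}\omega)\equiv\eta(\omega')+\xi(\sigma_w\omega')
\]
for some $\omega'$, so $\sigma_{ws}\omega=\sigma_w\tau_s\omega$. Thus $\sigma_{ws}$ and $\sigma_w\tau_s$ differ at no more than $n_0$ points, and the same holds for $\sigma_w$ and $\sigma_{ws}\tau_s^{-1}$. By induction on the length of $w\in\cT$, the permutations $\sigma_w$ and $\tau_w$ differ at no more than $|\cT|n_0$ points.

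Likewise, if the equation containing the entry $\eta(\omega)+\xi(\omega)$ of the first register of $\psi$ in \eqref{eq:cmp2} is identically zero, then $\sigma_{w^{(j)}}\omega=\omega$ for some $j$. The action $\tau$ therefore satisfies all clauses outside a set of at most $n_0+|\cT|^2n_0\le12L|\cT|^2r$ points. This number is at least $3\gamma n$. Hence $r\ge\beta n$ with $\beta=\gamma/(4L|\cT|^2)$. \qed

\section{Proof of Lemma \ref{le:rigid}}\label{app:rigid}

The claim is trivial for $\epsilon>1$, so assume $\epsilon\le1$. We show that most coordinates of $C$ are close to a shifted coordinate of $B$. The Fourier argument is in the style of Friedgut, Kalai and Naor \cite{FKN02}; see \cite{ADFS04} for larger alphabets. We prove the version that we need.

\underline{Passing to a Uniform Vector}: Marton's inequality \cite{Marton86} states that a distribution on $d$ coordinates, at divergence $\mathsf D$ nats from a product distribution, can be coupled with it at expected Hamming distance at most $\sqrt{d\,\mathsf D/2}$. Here $\mathsf D\le\epsilon d\ln3$ for the uniform distribution. So there is a uniform $O\in\FF^d$, jointly distributed with $(B,C)$, such that $\mE\wt(B-O)\le\sqrt\epsilon\,d$.

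Given any coupling $(O,O')$ of two uniform vectors, draw $(B,C)$ given $O$ and $(B',C')$ given $O'$ independently from this conditional law. Changing one coordinate changes $g$ by at most $3$. The hypothesis therefore gives
\begin{equation}\label{eq:lift}
\mE\,g(O'-O)-\mE\,g(C'-C)\le\delta d,\qquad \delta:=7\sqrt\epsilon .
\end{equation}
We use \eqref{eq:lift} with three couplings.

Let $\zeta=\exp(2\pi\sqrt{-1}/3)$, and expand
\[
f_j(o):=\mE[\zeta^{C_j}\,|\,O=o]=\sum_{y\in\FF^d}\hat f_j(y)\,\zeta^{y\cdot o}.
\]
Then $\sum_y|\hat f_j(y)|^2\le1$. Let $c_{ji}=\mE\,\zeta^{C_j-O_i}$ be the coefficient at the $i$th unit vector, and put
\[
a_j=\sum_i|c_{ji}|^2,\qquad b_j=\sum_{y:\ \sum_iy_i\ne1}|\hat f_j(y)|^2 ,
\]
where the sum $\sum_i y_i$ is taken in $\FF$.

\underline{First Coupling}: Let $O'=O+\mathbf 1$, where $\mathbf 1$ is the all-one vector, and let $p_j=\Pr\{C_j'-C_j\ne1\}$. Since $g(O'-O)=3d$ and $g(x)\le2$ for $x\ne1$, \eqref{eq:lift} gives $\sum_jp_j\le\delta d$. By Parseval's identity and Jensen's inequality,
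\[
3b_j=\mE|f_j(O+\mathbf 1)-\zeta f_j(O)|^2\le\mE|\zeta^{C_j'}-\zeta^{C_j+1}|^2=3p_j .
\]
Hence $\sum_jb_j\le\delta d$.

\underline{Second Coupling}: Obtain $O'$ by resampling each coordinate of $O$ independently with probability $1/2$. This coupling is exchangeable, so each coordinate $x$ of $O'-O$ or $C'-C$ takes the values $1$ and $2$ with equal probability. For such a variable, $\mE\,g(x)=\frac53+\frac13\mE\,\zeta^x$. Now $\mE\,\zeta^{O_i'-O_i}=\frac12$, and
\[
\mE\,\zeta^{C'_j-C_j}=\sum_y2^{-\wt(y)}|\hat f_j(y)|^2\le b_j+\frac{a_j}2+\frac{1-a_j}4 .
\]
The inequality holds because every $y$ of weight at most one is either a unit vector or is counted in $b_j$. By \eqref{eq:lift}, the sum of the left side over $j$ is at least $d/2-3\delta d$. Therefore
\begin{equation}\label{eq:level}
\sum_j(1-a_j)\le16\,\delta d .
\end{equation}

\underline{One Large Coefficient}: Fix $j$, and put $J=\zeta^{C_j}$ and $\Lambda=\sum_ic_{ji}\zeta^{O_i}$. Orthogonality of characters gives
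\[
\mE|J-\Lambda|^2=1-a_j,\qquad \mE|\Lambda|^2\le1,\qquad \mE|\Lambda|^4\le2,\qquad \mE\,\Lambda^3=\sum_ic_{ji}^3 .
\]
Since $J^3=1$, the Cauchy--Schwarz inequality yields
\[
\Big|1-\sum_ic_{ji}^3\Big|\le\|J-\Lambda\|_2\,\|J^2+J\Lambda+\Lambda^2\|_2\le4\sqrt{1-a_j} .
\]
Also $|\sum_ic_{ji}^3|\le\max_i|c_{ji}|$. So some index $\sigma(j)$ has $|c_{j\sigma(j)}|\ge1-4\sqrt{1-a_j}$.

If a variable $x\in\FF$ has probabilities $\mu_0,\mu_1,\mu_2$, the largest of which is $\mu$, then
\[
|\mE\,\zeta^x|^2=\tfrac12\big(3(\mu_0^2+\mu_1^2+\mu_2^2)-1\big)\le\tfrac12(3\mu-1).
\]
Hence $1-\mu\le\frac43(1-|\mE\,\zeta^x|)$. Apply this to $C_j-O_{\sigma(j)}$, and let $e_j$ be its most likely value. By \eqref{eq:level} and the Cauchy--Schwarz inequality,
\[
\mathsf{err}:=\sum_j\Pr\{C_j\ne O_{\sigma(j)}+e_j\}\le6\sum_j\sqrt{1-a_j}\le24\sqrt\delta\,d\le64\,\epsilon^{1/4}d .
\]

\underline{Third Coupling}: Let $d_0$ be the number of indices outside the image of $\sigma$. Obtain $O'$ by adding $1$ to these coordinates of $O$, so that $g(O'-O)=2d+d_0$. Since $O'_{\sigma(j)}=O_{\sigma(j)}$ for every $j$, we have $\mE\wt(C'-C)\le2\,\mathsf{err}$, and thus $\mE\,g(C'-C)\le2d+2\,\mathsf{err}$. By \eqref{eq:lift}, $d_0\le\delta d+2\,\mathsf{err}$.

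Change $\sigma$ at $d_0$ indices to obtain a bijection $\bar\sigma$, and define $(\pi B)_j=B_{\bar\sigma(j)}$. With $e=(e_1,\dots,e_d)$,
\[
\mE\wt(C-\pi B-e)\le\mathsf{err}+d_0+\sqrt\epsilon\,d\le3\,\mathsf{err}+8\sqrt\epsilon\,d\le200\,\epsilon^{1/4}d .
\]
By \eqref{eq:sparse}, $H(C-\pi B)\le2\sqrt{200}\,\epsilon^{1/8}d\le30\,\epsilon^{1/8}d$. \qed

\end{document}
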